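# Regret Rates of Reoptimization Heuristics for Natural Gas Storage in the Multidimensional Black Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In numerical studies of natural gas storage, reoptimizing a deterministic model performs almost as well as reoptimizing a stochastic one. We study how the loss of such policies, relative to an optimal policy, grows with the number of stages $N$ in the multidimensional Black model. Let $\varepsilon$ be the largest one-period volatility. We assume that $N\varepsilon^2$ is bounded and that price levels, fuel factors, and capacities relative to storage space are of order one. The worst-case loss of the rolling intrinsic policy is then $\varepsilon N^{1+o(1)}$ over all covariance matrices and $\varepsilon N^{1/2+o(1)}$ over uniformly nonsingular ones. If, in addition, seasonal price steps and frictions are of order $\varepsilon$ and adjacent spreads satisfy a covariance bound, the worst-case loss is $\Theta(\varepsilon\log N)$, although the value of an initially empty facility is at least of order $\varepsilon N^{3/2}$. The logarithmic upper bound holds for every policy that reoptimizes a model with the correct futures prices and spot variances of at most the correct order. The high dimension that makes the exact model intractable thus limits what can be gained by solving it.

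## 1. Introduction

A natural gas storage contract is a real option on the forward curve. Traders often describe this curve with one factor per maturity, which puts exact dynamic programming out of reach. A common substitute is the rolling intrinsic (RI) policy (Gray and Khandelwal [4]). In each stage it treats the current futures prices as certain, solves the resulting deterministic problem, and implements the first action.

Lai, Margot, and Secomandi [5] benchmark RI in the multidimensional Black model, which has constant volatilities and correlations. They also develop a stochastic approximate dynamic programming (ADP) model, which they use both without reoptimization (the ADP policy) and with it (the RADP policy). On their 24-stage instances, the ADP, RI, and RADP policies earn on average 88.9%, 97.5%, and 97.9% of a dual upper bound. Once a model is reoptimized, it hardly seems to matter whether it contains any uncertainty.

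We ask which features of their price model produce this effect. Specifically, how does the *regret* of reoptimization, that is, the value of storage minus the value of the policy, grow with the contract tenure, and how does this growth depend on the correlation matrix?

Table 1 gives the answer. There, $N$ is the number of stages and $\varepsilon$ is the largest one-period volatility. The assumptions, stated in §2, accumulate from row to row.

Table 1: Worst-Case Regret of the RI Policy.

| Assumptions | Regret |
|---|---|
| A1: bounded total variance; prices, fuel factors, and capacities of order one | $\varepsilon N^{1+o(1)}$ |
| A2: uniformly nonsingular covariance | $\varepsilon N^{1/2+o(1)}$ |
| A3: seasonal steps, frictions, and spread shocks of order $\varepsilon$ | $\Theta(\varepsilon\log N)$ |

The upper bound in the last row also holds for RADP. More generally, it holds for any policy that reoptimizes a model with the right spot price means and with variances of at most the right order. Under the same assumptions an initially empty facility is worth at least order $\varepsilon N^{3/2}$, so these policies lose a fraction $O(N^{-3/2}\log N)$ of its value. Without reoptimization, the ADP policy can lose order $\varepsilon N^{3/2}$.

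The logarithm has a simple source. With constant volatilities, the spreads between nearby maturities have dispersed by about $\varepsilon\sqrt i$ by stage $i$, whereas the news that arrives over the next few stages has size $\varepsilon$. A near tie between two futures prices distorts the marginal value of inventory by about $\varepsilon$. This distortion changes a decision only if the spot price is also nearly tied with the marginal value. With a nonsingular covariance matrix, both ties occur with probability of order $1/i$, and the losses add up to a harmonic sum. In a one-factor model such ties can occur at a constant fraction of the stages.

Our work is related to the analysis of RI. Secomandi [10] observes the benefit of reoptimizing a deterministic model numerically, and Secomandi [11] gives it a theoretical basis. Wu et al. [13] study the storage options that RI overlooks and show that it can underperform significantly. Lesnik [6] argues by perturbation that the stochastic and intrinsic decisions are close, neglecting the effects of the inventory bounds. To our knowledge, no regret rates were known for RI or RADP in the multidimensional Black model.

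Anunrojwong et al. [1] obtain regret rates for trading with storage. They assume independent and identically distributed prices and space proportional to the horizon, and they use a hindsight benchmark. In our setting the forward curve evolves, the facility cycles many times, and the benchmark is the optimal nonanticipative policy.

We borrow two ideas. The description of deterministic marginal values through trial inventory paths, and the associated forecast horizon, follow Cruise et al. [3]. Adding up stage losses (Vera and Banerjee [12]) and bounding each by the squared error of a shadow price (Bray [2]) are techniques from online resource allocation. There, the shadow price error is controlled by averaging over many future arrivals. Here only a few future prices matter, and the error is small because they are rarely tied.

We formulate the problem in §2 and study marginal values in §3. We prove the logarithmic bound in §4, the other upper bounds in §5, and the lower bounds in §6. We conclude in §7.

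## 2. Valuation Problem and Exact Model

In this section, we restate the model of [5] in terms of discounted prices and list our assumptions.

Trades occur at stages $i=0,\dots,N-1$, where $N\ge2$, at intervals of length $\Delta$. The one-period discount factor is $\delta\in(0,1]$. Let $X_{i,j}$ be $\delta^j$ times the stage-$i$ futures price for delivery at date $j\ge i$. The discounted spot price is thus $X_{i,i}$. Under the risk-neutral measure,
$$X_{i,j}=X_{0,j}\exp\{Y_j(i)-i\Sigma_{jj}/2\},\qquad j\ge1,$$
where $Y$ is a centered Gaussian random walk with step covariance $\Sigma=(\Delta\sigma_j\sigma_l\rho_{jl})_{1\le j,l<N}$. We set $\varepsilon:=\max_j\sqrt{\Sigma_{jj}}>0$ and write $\mathbb E_i$ for expectation given the information at stage $i$.

Inventory lies in $[0,1]$. An action $a\in[-\kappa^I,\kappa^W]$ changes inventory $x$ to $x-a$. The fuel factors satisfy $\alpha^I\ge1\ge\alpha^W>0$, and the marginal costs are $c^I,c^W\ge0$. At price $X$, the buying and selling *quotes* of date $j$ are
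$$p_j^+=\alpha^IX+\delta^jc^I,\qquad p_j^-=\alpha^WX-\delta^jc^W.$$
The reward $g_j(a)$ is $p_j^+a$ for $a\le0$ and $p_j^-a$ for $a\ge0$. It is concave. We give the terminal date $N$ the single quote $0$. A contract is *frictionless* if $\alpha^I=\alpha^W=1$ and $c^I=c^W=0$.

With quotes evaluated at spot prices, the exact model is
$$V_N=0,\qquad W_j=\mathbb E_jV_{j+1},\qquad V_j(x)=\max_{a:\,x-a\in[0,1]}\{g_j(a)+W_j(x-a)\}.\tag{1}$$
The regret $\mathrm{Reg}(\pi)$ of a policy $\pi$ is $V_0(x_0)$ minus its expected total reward. If $\pi$ takes action $a_i$ at inventory $x_i$, telescoping gives
$$\mathrm{Reg}(\pi)=\sum_i\mathbb E\ell_i,\qquad \ell_i:=V_i(x_i)-g_i(a_i)-W_i(x_i-a_i)\ge0.\tag{2}$$

Fix $K\ge4$. We consider the following assumptions.

**A1.** $N\varepsilon^2\le K$, and the numbers $X_{0,j}$, $\alpha^I$, $\alpha^W$, $\kappa^I$, $\kappa^W$ all lie in $[1/K,K]$.

**A2.** $\Sigma\succeq(\varepsilon^2/K)I$.

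**A3.** (a) The vector $(Y_{j+1}(1)-Y_j(1))_j$ has covariance matrix $\preceq K\varepsilon^2I$. (b) Each of $|\log(X_{0,j+1}/X_{0,j})|$, $\log(\alpha^I/\alpha^W)$, and $c^I+c^W$ is at most $K\varepsilon$.

The symbols $C$ and $c$, possibly with numerical subscripts, denote positive constants that depend only on $K$ unless stated otherwise. Those without subscripts may change from line to line.

**Remark 1 (Interpretation).** A1 bounds the total variance over the tenure and the number of stages needed to fill or empty the facility. A large $N$ therefore means many potential cycles. In [5], $N\varepsilon^2$ is at most about $1.25$. A2 gives every maturity some risk of its own. A2 and A3(a) hold uniformly in $N$, for example, when $\rho_{jl}=\varrho^{|j-l|}$ with fixed $\varrho\in[0,1)$ and the volatilities have bounded ratios. Both correlation matrices of [5] are positive definite. With equal volatilities, their matrix A makes the spread shocks in A3(a) independent, and their matrix B adds independent noise at each maturity.

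## 3. Reoptimization Policies and Marginal Values

In this section, we define the policies and compare their marginal values of inventory.

A *calibrated model* at stage $i$ is a positive process $(\hat S_j)_{i<j<N}$ of discounted spot prices, adapted to some filtration, such that
$$\mathbb E\hat S_j=X_{i,j},\qquad \operatorname{Var}\hat S_j\le e^K\varepsilon^2(j-i)X_{i,j}^2.\tag{3}$$
No condition is placed on the dependence between dates. A *calibrated reoptimization policy* selects such a model in every stage $i$ and solves (1) for it. It then takes an action that maximizes $g_i(a)$ plus that model's continuation value. Ties may be broken arbitrarily.

Under A1, the following are calibrated models.

- The true conditional law of future spot prices.
- The deterministic model $\hat S_j=X_{i,j}$, which gives the RI policy.
- The ADP model of [5], started at stage $i$ and solved without discretization, which gives the RADP policy.

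For the last item, the ADP model is the dynamic program of a Markov chain that alternates between two draws. It draws the prompt futures price given the current spot price, and then the next spot price given that prompt price. By induction, every spot price in this chain has its true conditional distribution, so (3) holds. The ADP policy solves this model only at stage 0. Its later actions depend only on the stage, the inventory, and the spot and prompt prices.

In any model, the functions in (1) are concave. Let $M_j$ and $m_j$ be the right derivatives of $V_j$ and $W_j$ on $[0,1)$, so that $m_j=\mathbb E_jM_{j+1}$. We extend them by $+\infty$ below $0$ and by $-\infty$ on $[1,\infty)$. For $\theta\in\mathbb R$, define the *step*
$$a_j(\theta):=\begin{cases}\kappa^W&\text{if }\theta<p_j^-\\ 0&\text{if }p_j^-\le\theta<p_j^+\\ -\kappa^I&\text{if }\theta\ge p_j^+.\end{cases}$$

**Lemma 1 (Marginal value recursion).** *For $x\in[0,1)$, $M_j(x)>\theta$ if and only if $m_j(x-a_j(\theta))>\theta$. Moreover, for $a\in\{-\kappa^I,0,\kappa^W\}$,*
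$$\min\{m_j(x-a),g_j'(a-)\}\le M_j(x)\le\max\{m_j(x-a),g_j'(a+)\},\tag{4}$$
*where $g_j'(-\kappa^I-):=+\infty$ and $g_j'(\kappa^W+):=-\infty$.*

*Proof.* The right derivative of a concave function $f$ at $x$ exceeds $\theta$ exactly when $x$ is below the smallest maximizer of $f(z)-\theta z$. For $g_j$, this maximizer is $a_j(\theta)$. The function $V_j$ is the restriction to $[0,1]$ of the sup-convolution of $g_j$ and $W_j$, and smallest maximizers add under sup-convolution. This proves the equivalence.

If $\theta$ is at least the right side of (4), then $a_j(\theta)\le a$. Hence $m_j(x-a_j(\theta))\le m_j(x-a)\le\theta$, and $M_j(x)\le\theta$. If $\theta$ is below the left side, then $a_j(\theta)\ge a$, and the same argument gives $M_j(x)>\theta$. $\square$

Fix a stage $i$ and evaluate the quotes of all dates $j>i$ at the futures prices $X_{i,j}$. Let $\mu_i$ be the function $m_i$ of the deterministic model. The *$\theta$-walk* from $y\in[0,1)$ subtracts the steps $a_{i+1}(\theta),a_{i+2}(\theta),\dots$ from $y$ until it leaves $[0,1)$. It *succeeds* if it exits below $0$, or if it never exits and $\theta<0$. By Lemma 1,
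$$\mu_i(y)>\theta\iff\text{the }\theta\text{-walk from }y\text{ succeeds}.\tag{5}$$
Success is monotone in the steps. Therefore $\mu_i(y)$ is a 1-Lipschitz function of the quotes in the maximum norm.

Let the *horizon* $H_i$ be the least $n$ such that every walk, for every $\theta$ and $y$, has exited by date $i+n$. If there is no such $n$, set $H_i:=N-i$. By (5), $\mu_i(y)$ equals a quote of some date in $(i,i+H_i]$. Define
$$D_i:=\sum_{q,q'}\frac{\eta_{jl}^2}{\eta_{jl}+|q-q'|},\qquad \eta_{jl}:=Ke^{K/2}\varepsilon\sqrt{H_i}\,(1+X_{i,j}+X_{i,l}).\tag{6}$$
The sum runs over pairs of quotes $q,q'$ with dates $i<j<l\le i+H_i$, and $X_{i,N}:=0$. Notice that $\mu_i$ and $D_i$ do not depend on the spot price $X_{i,i}$.

**Lemma 2 (Model error).** *Under A1, every calibrated model at stage $i$ satisfies $|m_i(y)-\mu_i(y)|\le D_i$ for all $y\in[0,1)$.*

*Proof.* For a quote $q$, let $\hat q$ be the same quote evaluated at the model's spot price. Thus $\mathbb E\hat q=q$. Let $q_0=\mu_i(y)$ be a quote with date at most $i+H_i$.

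The $q_0$-walk fails. Apply the upper bound in (4) to the calibrated model, taking for $a$ the successive steps of this deterministic walk. By the definition of the steps, each finite term $g_j'(a+)$ has the form $\hat q$ with $q\le q_0$. The recursion ends either with $-\infty$ or with the terminal quote, in which case $0\le q_0$. Conditional Jensen's inequality gives, for a set $J$ of quotes $q\le q_0$ with dates at most $i+H_i$,
$$m_i(y)\le\mathbb E\max_{q\in J}\hat q\le q_0+\sum_{q\in J}\mathbb E(\hat q-\hat q_0)^+.$$

A term vanishes if $q$ and $q_0$ have the same date, because the order of a date's quotes does not depend on the price. Otherwise, $Z:=\hat q-\hat q_0$ has mean $-d\le0$, and by (3) its standard deviation is at most the corresponding $\eta=\eta_{jl}$. As in Scarf [9],
$$\mathbb EZ^+=\tfrac12(\mathbb E|Z|-d)\le\tfrac12\big(\sqrt{\eta^2+d^2}-d\big)\le\frac{\eta^2}{\eta+d}.$$
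Hence $m_i(y)\le q_0+D_i$.

For the other direction, choose $\theta<q_0$ with no quote in $[\theta,q_0)$. The $\theta$-walk succeeds. The lower bound in (4) gives $m_i(y)\ge\mathbb E\min_{q\in J'}\hat q$, where all $q\in J'$ satisfy $q\ge q_0$ and have dates at most $i+H_i$. The same estimate yields $m_i(y)\ge q_0-D_i$. $\square$

## 4. Logarithmic Regret

In this section, we prove our main upper bound.

Under A1–A2, for a stage $i\ge1$ we can write
$$\log X_{i,j}=R_j+sG_j,\qquad s:=\varepsilon\sqrt{i/K}\le1.\tag{7}$$
Here the $G_j$ are independent standard normal variables, and $R$ is an independent Gaussian vector with covariance at most $i\Sigma$. Each moment of $e^{\pm R_j}$ and $X_{i,j}$ is bounded in terms of $K$. Given $R$, the density $f_j$ of $X_{i,j}$ satisfies
$$\sup_x x^rf_j(x)\le Ce^{(r-1)R_j}/s,\qquad 0\le r\le4.\tag{8}$$

Let $k:=\lceil K\rceil$. Split the dates after $i$ into consecutive blocks of length $2k$. Call a block *steep* if $p_j^+<p_{j+1}^-$ for all consecutive dates in it. In a steep block, every walk either injects at each of the first $k$ dates or withdraws at each of the last $k$ dates. Since both capacities are at least $1/K$, every walk has exited by the end of the block.

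Let $\mathcal B_n$ be the event that at most one of the blocks contained in $\{i+1,\dots,i+n-1\}$ is steep.

**Lemma 3 (Short horizons).** *Under A1–A3, $\mathbb P(\mathcal B_n)\le Cn^{-20}$ for all $i\ge1$ and $1\le n\le N-i$.*

*Proof.* Put $b:=1+\log K+K/2$. Then $\mathbb ER_j\ge1-b$ and $\operatorname{Var}R_j\le Ki/N$. Let $\mathcal G$ be the event that $R_j\ge-b-\frac12\log i$ for all $j$. Since $(1+\frac12\log i)^2/i$ decreases in $i$,
$$\mathbb P(\mathcal G^c)\le N\exp\{-(1+\tfrac12\log N)^2/(2K)\}\le CN^{-20}.$$

The increments $\xi_j:=(R_{j+1}-R_j)/s$ have means bounded in absolute value by $(K\varepsilon+i\varepsilon^2/2)/s\le C$. By A3(a), their covariance is at most $K^2I$. Let $h$ be the number of blocks under consideration. By a chi-square tail bound, the sum of the $\xi_j^2$ within these blocks is at most $C_1h$, except with probability $e^{-h}$. In that case at least half of the blocks are *tame*, meaning that $|\xi_j|\le\sqrt{2C_1}$ throughout the block.

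On $\mathcal G$, if $G_j\ge0$ then $X_{i,j}\ge e^{-b}/\sqrt i$. By A3(b), the inequality $p_j^+<p_{j+1}^-$ then holds as soon as
$$\log(X_{i,j+1}/X_{i,j})>K\varepsilon+Ke^b\varepsilon\sqrt i.$$
The right side is at most $C_2s$. Therefore, on $\mathcal G$, a tame block is steep if its first $G_j$ is nonnegative and each later one exceeds its predecessor by more than $C_2+\sqrt{2C_1}$. These events are independent across blocks, are independent of $R$, and have probability at least $c$. Hence $\mathbb P(\mathcal B_n)\le CN^{-20}+Ce^{-cn}\le Cn^{-20}$. $\square$

**Theorem 1 (Calibrated reoptimization).** *Under A1–A3, every calibrated reoptimization policy $\pi$ satisfies $\mathbb E\ell_0\le C\varepsilon$ and $\mathbb E\ell_i\le C\varepsilon/i$ for $i\ge1$. Consequently,*
$$\mathrm{Reg}(\pi)\le C\varepsilon\log N.$$
*In particular, this holds for the RI and RADP policies.*

*Proof.* *Step 1: The stage loss.* Let $m_i^*$ be the true marginal value and $\hat m_i$ that of the policy's model. Let $a^*$ and $\hat a$ be the corresponding actions at inventory $x_i$. Then
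$$\ell_i=\int_{\hat a}^{a^*}\big[g_i'(a)-m_i^*(x_i-a)\big]\,da.\tag{9}$$
By concavity and the optimality of each action in its own model, $g_i'(a)$ lies between $m_i^*(x_i-a)$ and $\hat m_i(x_i-a)$ for almost every $a$ in the range of integration. By Lemma 2, both of these values are within $D_i$ of $\mu_i(x_i-a)$. Thus, whatever the inventory,
$$\ell_i\le2D_i\sum_{\pm}\int_0^1 1\{|p_i^\pm-\mu_i(y)|\le D_i\}\,dy.\tag{10}$$

*Step 2: The first tie.* Let $i\ge1$. Neither $\mu_i$ nor $D_i$ depends on $G_i$. Integrating (10) over $G_i$ and using (8) with $r=0$ gives
$$\mathbb E\ell_i\le\frac Cs\,\mathbb E\big[e^{-R_i}D_i^2\big].\tag{11}$$

*Step 3: The second tie.* On $\{H_i=n\}$, the sum (6) has at most $2n^2$ terms. Hence $D_i^2$ is at most $2n^2$ times the sum of their squares.

Consider one term, with dates $j<l$, so that $j<N$. Let $\mathcal B_{n,j}$ be the event that no block in $\{i+1,\dots,i+n-1\}$ is steep, except possibly the one containing $j$. Then
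$$\{H_i=n\}\subseteq\mathcal B_{n,j}\subseteq\mathcal B_n,$$
and $\mathcal B_{n,j}$ does not depend on $G_j$.

Put $e_n:=Ke^{K/2}\varepsilon\sqrt n$. Define $\eta_{jl}$ with $n$ in place of $H_i$, so that $\eta_{jl}\ge e_n$. The quote $q$ is affine in $x=X_{i,j}$, with slope at least $1/K$. The expectation over $G_j$ of the squared term is therefore at most
$$\int\frac{e_n^4(1+x+X_{i,l})^4f_j(x)}{(e_n+|q(x)-q'|)^2}\,dx\le2Ke_n^3\sup_x(1+x+X_{i,l})^4f_j(x)\le\frac{C\varepsilon^3n^{3/2}}{s}\,\Psi.$$
Here $\Psi:=(1+X_{i,l})^4e^{-R_j}+e^{3R_j}$, and we used (8).

The Cauchy–Schwarz inequality and Lemma 3 give $\mathbb E[e^{-R_i}\Psi1_{\mathcal B_n}]\le Cn^{-10}$. Summing over the terms and over $n$,
$$\mathbb E\big[e^{-R_i}D_i^2\big]\le\frac{C\varepsilon^3}{s}\sum_{n\ge1}n^{4+3/2-10}\le\frac{C\varepsilon^3}{s}.$$
By (11), $\mathbb E\ell_i\le C\varepsilon^3/s^2\le C\varepsilon/i$.

*Step 4: The initial stage.* If $N\le k$, then $D_0\le C\varepsilon$ and (10) suffices. Otherwise, apply the upper bound in (4) with $k$ successive injections and the lower bound with $k$ successive withdrawals. This gives
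$$\mathbb E\min_{1\le j\le k}p_j^-\le m_0^*(y)\le\mathbb E\max_{1\le j\le k}p_j^+,$$
with quotes evaluated at spot prices. By (3) and A3(b), both bounds are within $C\varepsilon$ of $X_{0,0}$. So are $p_0^\pm$. Thus (9) gives $\ell_0\le C\varepsilon$.

The regret bound follows from (2). $\square$

## 5. Arbitrary Seasonality and Costs

In this section, we drop A3, so the horizon may be as long as the contract. We bound the regret of RI by controlling how its marginal value drifts from one stage to the next.

**Theorem 2 (RI policy).** *For every $\beta>0$ there is a constant $C$, depending only on $K$ and $\beta$, such that*

*(a) under A1, $\mathrm{Reg}(\mathrm{RI})\le C\varepsilon N^{1+\beta}$;*

*(b) under A1–A2, $\mathrm{Reg}(\mathrm{RI})\le C\varepsilon N^{1/2+\beta}$.*

*Proof.* Constants may now also depend on $\beta$. For a stage $i$, let $Q$ be the vector of quotes of the dates after $i$, and let $Q'$ be the same vector one stage later. Write $U_{i+1}(y;Q)$ for the deterministic value from date $i+1$ onward. Its right derivative is $\mu_i(y;Q)$. Define
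$$\Gamma_i(y):=\mathbb E_iU_{i+1}(y;Q')-U_{i+1}(y;Q),\qquad\gamma_i(y):=\mathbb E_i\mu_i(y;Q')-\mu_i(y;Q).$$

We start from the telescoping argument that underlies the known benefit of reoptimization (compare [6, 11]). Let $I_i(x)$ be the intrinsic value at stage $i$. Every policy satisfies
$$g_i(a_i)+\mathbb E_iI_{i+1}(x_{i+1})\le I_i(x_i)+\Gamma_i(x_{i+1}),$$
and RI satisfies this with equality. Sum over $i$ for an optimal policy and for RI, and subtract. Since $\Gamma_i'=\gamma_i$ almost everywhere,
$$\mathrm{Reg}(\mathrm{RI})\le\sum_{i=0}^{N-2}\int_0^1\mathbb E|\gamma_i(y)|\,dy.\tag{12}$$

(a) Let $\omega:=\|Q'-Q\|_\infty$. The Lipschitz property of $\mu_i$ gives $|\gamma_i(y)|\le\mathbb E_i\omega$. For each $r\ge1$, lognormal moment bounds show that $\mathbb E\omega^r$ is at most $N\varepsilon^r$ times a constant depending on $K$ and $r$. Taking $r\ge1/\beta$ gives $\mathbb E\omega\le C\varepsilon N^\beta$, and (12) proves (a).

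(b) Put $\Lambda:=N^{\beta/13}$, $z:=\log\Lambda$, and $\eta:=\varepsilon\Lambda$. The same moment bound gives $\mathbb E[\omega1\{\omega>\eta\}]\le C\varepsilon/N$.

Call $y$ *stable* if there is one coordinate of the quote vector that equals $\mu_i(y;Q'')$ for every quote vector $Q''$ within $\eta$ of $Q$. Quotes are martingales, so stability implies $|\gamma_i(y)|\le2\mathbb E_i[\omega1\{\omega>\eta\}]$. Hence
$$\mathbb E|\gamma_i(y)|\le\eta\,\mathbb P(y\text{ is not stable})+C\varepsilon/N.$$
By (12), it suffices to show that, for $i\ge1$,
$$\mathbb P(y\text{ is not stable})\le C\Lambda^{12}/\sqrt i.\tag{13}$$
We may assume $\sqrt i\ge4eK^{3/2}\Lambda^4$, since (13) is otherwise trivial.

*Step 1: A grid of levels.* Use (7). Except with probability $C/N$, all $|R_j|$ and $|G_j|$ are at most $z$. Fix such an $R$ and condition on it. When all $|G_j|\le z$, every quote is within $K\Lambda^3s$ of its value at $G=0$. The same is then true of $\mu_i(y)$. Thus $\mu_i(y)$ is within $\eta$ of a point of a fixed grid with mesh $\eta$ and at most $C\Lambda^2\sqrt i$ points.

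Fix a grid point $\theta$. Call a date *close* if one of its quotes is within $4\eta$ of $\theta$. For $j<N$, put
$$v_j:=\sum_\pm\min\{\mathbb P(p_j^\pm\le\theta),\mathbb P(p_j^\pm>\theta)\}\le1.$$

*Step 2: Closeness is controlled by $v_j$.* We claim that
$$\mathbb P(j\text{ is close},\,|G_j|\le z)\le C\Lambda^4v_j/\sqrt i.\tag{14}$$
Each quote of date $j$ increases in $G_j$, with derivative at least $s/(eK\Lambda^2)$ on $[-z-1,z+1]$. Put $w:=4eK^{3/2}\Lambda^3/\sqrt i$, so that $w(1+z)\le1$.

Suppose the quote is within $4\eta$ of $\theta$ for some $|G_j|\le z$. Then it equals $\theta$ at a point $G^\circ$ with $|G^\circ|\le z+1$, and all such values of $G_j$ are within $w$ of $G^\circ$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. These values have probability at most
$$2ew\,\varphi(G^\circ)\le2ew(1+|G^\circ|)\Phi(-|G^\circ|).$$
The last factor is this quote's contribution to $v_j$, which proves (14).

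*Step 3: The relevant dates have small total $v_j$.* We use the Kolmogorov–Rogozin inequality [8]. It states that, for independent variables $\xi_j$ and $0<r\le L$,
$$\sup_x\mathbb P\Big(\sum_j\xi_j\in[x,x+L]\Big)\le\frac{AL}{r}\Big(\sum_j\big[1-\sup_x\mathbb P(\xi_j\in[x,x+r])\big]\Big)^{-1/2},$$
where $A$ is an absolute constant.

The steps $a_j(\theta)$ are independent, their possible values are at least $1/K$ apart, and each value has probability at most $1-v_j/2$. Taking $r=1/(2K)$ and $L=2$, we obtain a constant $C_3$ with the following property. If $\sum v_j\ge C_3$ over a group of dates, then $|\sum a_j(\theta)|\ge1$ over this group with probability at least $1/2$. When this occurs for a group of consecutive dates, call the group *decisive*. A decisive group forces a $\theta$-walk to exit, wherever in $[0,1)$ it enters the group.

Partition the dates $i+1,\dots,N-1$ greedily into consecutive groups with $\sum v_j\in[C_3,C_3+1)$, followed by a remainder. If there are at least $\lceil\Lambda\rceil$ groups, let $\mathcal J$ be the union of the first $\lceil\Lambda\rceil$, and call $\theta$ *defective* if fewer than two of these are decisive. Otherwise, let $\mathcal J:=\{i+1,\dots,N\}$, and regard $\theta$ as not defective.

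In both cases the $v_j$ sum to at most $C\Lambda$ over $\mathcal J\setminus\{N\}$. A given grid point is defective with probability at most $(\lceil\Lambda\rceil+1)2^{-\lceil\Lambda\rceil}$. So some grid point is defective with probability at most $C/N$.

*Step 4: Instability requires two close dates.* Suppose that $|\mu_i(y;Q)-\theta|\le\eta$, that $\theta$ is not defective, and that at most one date $j\in\mathcal J$ is close. Let $Q''$ be within $\eta$ of $Q$, and let $|\theta'-\theta|\le3\eta$.

At all dates of $\mathcal J$ that are not close, the steps for $(\theta',Q'')$ equal those for $(\theta,Q)$. Also, either $\mathcal J$ contains all remaining dates, or a decisive group that avoids $j$ forces an exit within $\mathcal J$. The outcome of the $\theta'$-walk is thus a fixed monotone function of the step at $j$, or of $1\{\theta'<0\}$ if $j=N$.

This function is not constant, because $\mu_i(y;Q'')$ is within $2\eta$ of $\theta$. Therefore success means that $\theta'$ is below one particular quote of date $j$, the same one for all $Q''$. By (5), $y$ is stable.

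Finally, restrict to the event that all $|G_j|\le z$. By (14) and independence, two nonterminal dates of $\mathcal J$ are close with probability at most $C\Lambda^{10}/i$. The terminal date is close for at most nine grid points, and for each of them another date of $\mathcal J$ is close with probability at most $C\Lambda^5/\sqrt i$. Summing over the grid proves (13). $\square$

## 6. Lower Bounds

In this section, we show that the logarithm in Theorem 1 and the exponents in Theorem 2 cannot be improved. We also quantify the benefit of reoptimization.

The *two-slot contract* is frictionless, has $\kappa^I=\kappa^W=1/2$, and starts empty. By Lemma 1, in any model its marginal values are constant on $[0,1/2)$ and on $[1/2,1)$. We mark these intervals by superscripts 1 and 2. With $S_j$ denoting the spot price,
$$M_j^1=\max\{S_j,m_j^2\},\qquad M_j^2=\min\{S_j,m_j^1\}.\tag{15}$$
In particular, $m_j^2\le\mathbb E_jS_{j+1}\le m_j^1$ for $j\le N-2$. A policy that optimizes against these marginal values has three properties:

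- If $S_j>m_j^2$, then $x_{j+1}\le1/2$.
- If $m_j^2<S_j<m_j^1$, then $x_{j+1}=1/2$.
- If $S_j>m_j^1$ and $x_j\le1/2$, then $x_{j+1}=0$.

We also use Margrabe's formula [7]. Let $X,X'$ be jointly lognormal with means $x,x'$, and let $\log(X'/X)$ have standard deviation $w$. Then
$$\mathbb E(X-X')^+=x\,\mathbb E\big(1-(x'/x)e^{wZ-w^2/2}\big)^+,$$
where $Z$ is standard normal. If $x=x'=1$, then $\mathbb E\max\{X,X'\}=2\Phi(w/2)$.

**Theorem 3 (Sharpness).** *For all $N$ larger than a constant depending on $K$:*

*(a) some one-factor instance satisfying A1, with $\varepsilon=3/N$, has $\mathrm{Reg}(\mathrm{RI})\ge c\varepsilon N$;*

*(b) some instance satisfying A1–A2 has $\mathrm{Reg}(\mathrm{RI})\ge c\varepsilon\sqrt N$;*

*(c) every instance of the two-slot contract satisfying A1–A3 has $\mathrm{Reg}(\mathrm{RI})\ge c\varepsilon\log N$.*

*Proof.* (a) The idea is to make a few distant maturities swing the intrinsic marginal value up and down, so that RI repeatedly skips profitable trades.

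Take the two-slot contract with $\delta=1$ and $\rho_{jl}\equiv1$. Put $\lambda:=1/N$ and $\sigma_j\sqrt\Delta:=(2+u_j)\lambda$, where $u_j\in\{-1,0,1\}$. Use as numeraire the mean-one exponential martingale with one-period volatility $2\lambda$. Without frictions, this changes neither the values of policies nor the decisions of RI. Prices become
$$X_{t,j}=X_{0,j}\exp\{u_j\lambda B(t)-u_j^2\lambda^2t/2\},$$
where $B$ is a standard Gaussian random walk under the new measure.

Let $h:=\lceil\sqrt N\rceil$ and $n:=N-2h$. The dates $j<n$ have $u_j=0$. They alternate between *low* and *high*, with $n-1$ high. Their constant prices $X_j$ satisfy $\log X_j=-(1+j/N)\lambda$ at low dates and $\log X_j=(1+j/N)\lambda$ at high dates.

For $0\le r<2h$, put $w_r:=8(h-r)$ and $u_{n+r}:=(-1)^r$. Choose the initial prices so that
$$\log X_{t,n+r}=(-1)^r\lambda(B(t)-w_r)-\lambda^2t/2.$$
A1 holds for large $N$. By (15), the intrinsic value of $M_n^1$ at a stage $t<n$ is
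$$\zeta_t=\max\{X_{t,n},\min\{X_{t,n+1},\max\{X_{t,n+2},\dots\}\}\}.$$
Suppose that $B(t)\in[w_r+3,w_r+5]$. Then $B(t)-w_{r'}\le-3$ for all $r'<r$. It follows that $\zeta_t\ge e^{5\lambda/2}$ if $r$ is even, and $\zeta_t\le e^{-3\lambda}$ if $r$ is odd.

Consider a high date $t\in[n/2,n-3]$. With probability at least $c$, $B(t)$ lies in one of these intervals with $r$ even and $B(t+1)$ lies in the interval with index $r+1$. On this event, (15) bounds $\mu_t^1$ from below by the minimum of $\zeta_t$ and the later high prices. It also bounds $\mu_{t+1}^2$ from above by the maximum of $\zeta_{t+1}$ and the later low prices. Since the price oscillation grows strictly with the date,
$$\mu_t^2<X_t<\mu_t^1,\qquad\mu_{t+1}^2<X_{t+1}<\mu_{t+1}^1.$$
Thus $x_{t+1}=x_{t+2}=1/2$, and RI does not trade at date $t+1$. The expected number of such skipped dates is at least $cN$.

The cash flow of any policy before date $n$ is $\sum_{j<n}a_j(X_j-1)-x_n$, where $|a_j|\le1/2$. By (15), both marginal values of $V_n$ lie between $X_{n,n}$ and $X_{n,n+1}$. Hence $\mathbb E\sup_x|V_n(x)-x-V_n(0)|\le C\lambda\sqrt N$. The value of RI is therefore at most
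$$\tfrac12\sum_{j<n}|X_j-1|+\mathbb EV_n(0)-c\lambda N+C\lambda\sqrt N.$$
Another policy buys $1/2$ at each low date, sells it at the next date, and acts optimally from date $n$. It earns at least the first two terms minus $\lambda$. This proves (a).

(b) Take $\delta=1$, $\Sigma=\varepsilon^2I$ with $\varepsilon\le N^{-1/2}$, $X_{0,0}=1+\varepsilon$, and $X_{0,j}=1$ for $j\ge1$. Let $x_0=\kappa^I=\kappa^W=\alpha^I=\alpha^W=1$ and $c^W=0$. Choose $c^I$ so large that $\sum_j\mathbb E(X_{j,j}-c^I)^+\le\varepsilon$.

RI sells everything at stage 0. Any gas that it sells later costs at least $c^I$ per unit, so its value is at most $1+2\varepsilon$. Waiting until stage $N-2$ and then choosing the better of the last two dates earns $2\Phi(\varepsilon\sqrt{(N-2)/2})\ge1+c\varepsilon\sqrt N$.

(c) Let $i_0\le i\le N-4$, where $i_0$ is a large constant, and let $s$ be as in (7). For a small constant $c_1$, let $\mathcal E_i$ be the event that $X_{i,i}$ exceeds a suitable positive constant and
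$$X_{i-1,i-1}>X_{i-1,i},\qquad e^{-c_1\varepsilon}<\frac{X_{i,j}}{X_{i,i}}<1\ \ (j=i+1,i+2),\qquad\frac{X_{i,i+3}}{X_{i,i}}\ge e^s.\tag{16}$$

On $\mathcal E_i$, the first condition gives $x_i\le1/2$. Also $\mu_i^1\le\max\{X_{i,i+1},X_{i,i+2}\}<X_{i,i}$, so RI ends stage $i$ empty. In the true model, two applications of (15) give
$$m_i^1\ge\mathbb E_i\max\{X_{i+1,i+1},X_{i+1,i+2}\}-\mathbb E_i(X_{i+2,i+2}-X_{i+2,i+3})^+.$$

By A2, the one-period log spread in the first term has standard deviation at least $\varepsilon\sqrt{2/K}$. By Margrabe's formula, this term is at least $(1+c_2\varepsilon)X_{i,i}$ if $c_1$ is small enough. The same formula and $1-e^{-x}\le x$ bound the second term by
$$\varepsilon X_{i,i}\,\mathbb E\big(4\sqrt K+3|Z|-\sqrt{i/K}\big)^+.$$
This is at most $c_2\varepsilon X_{i,i}/2$ if $i_0$ is large enough. Ending the stage with inventory $1/2$ is feasible, so $\ell_i\ge(m_i^1-X_{i,i})/2\ge c\varepsilon$ on $\mathcal E_i$.

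It remains to show that $\mathbb P(\mathcal E_i)\ge c/i$. By A2,
$$\log X_{t,j}=R_{t,j}+\varepsilon B_j(t)/\sqrt K,$$
where the $B_j$ are independent standard Gaussian random walks, independent of $R$. By A1, A3(b), and Chebyshev's inequality, the following hold together with probability at least $1/4$:

- $R_{i,i}\ge-C$;
- the six values of $R$ that enter (16) are within $Cs$ of each other;
- $|B_i(i-1)|\le3\sqrt i$ and $|B_i(i)|\le3\sqrt i$.

Then $X_{i,i}\ge c$. The conditions (16) now constrain four independent normal variables with variance $i-1$ or $i$. The variables $B_{i-1}(i-1)$ and $B_{i+3}(i)$ must exceed thresholds of size at most $C\sqrt i$. The variables $B_{i+1}(i)$ and $B_{i+2}(i)$ must lie in intervals of length $c_1\sqrt K$ within distance $C\sqrt i$ of the origin. All four conditions hold with probability at least $c/i$. Summing over $i$ in (2) proves (c). $\square$

Proposition 1 puts these losses in proportion.

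**Proposition 1 (Value of storage and of reoptimization).** *Let $N$ be larger than a constant depending on $K$.*

*(a) Under A1–A3, $V_0(0)\ge c\varepsilon N^{3/2}$. Hence, starting empty, every calibrated reoptimization policy earns at least a fraction $1-CN^{-3/2}\log N$ of the value of storage.*

*(b) Consider the two-slot contract with $\delta=1$, $X_{0,j}\equiv1$, $\Sigma=\varepsilon^2I$, and $N\varepsilon^2\le1$. This instance satisfies A1–A3, and $\mathrm{Reg}(\mathrm{ADP})\ge c\varepsilon N^{3/2}$.*

*Proof.* (a) At each even stage $2\le i\le N-2$, buy $1/K$ if the selling quote of date $i+1$ exceeds the current buying quote, and resell it at stage $i+1$. By (7) and A3(b), the difference between these quotes is at least $cs$ with probability at least $c$. Each such stage therefore earns at least $c\varepsilon\sqrt i$ in expectation. Sum over $i$ and apply Theorem 1.

(b) Let $i_0\le i\le N-4$ and put $\tau:=\varepsilon\sqrt i\le1$. Under the ADP policy, $x_{i+1}$ depends only on the prices of maturities up to $i+1$. These are independent of $(X_{i,i+2},X_{i,i+3})$. With probability at least $c$, they satisfy
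$$X_{i-1,i-1}>X_{i-1,i},\qquad|\log X_{i,i}|\le\tau,\qquad\log X_{i,i+1}\le-2\tau.$$
The first condition and (15), applied to the ADP model, give $x_i\le1/2$. Both $0$ and $1/2$ are then feasible values of $x_{i+1}$. Each of the following two scenarios has conditional probability at least $c$.

In the first scenario, $X_{i,i+2}$ and $X_{i,i+3}$ exceed $e^{2\tau}$. The true marginal value then satisfies
$$m_i^1\ge\mathbb E_i\min\{X_{i+2,i+2},X_{i+2,i+3}\}\ge e^{2\tau}(1-C\varepsilon).$$
In the second scenario, $X_{i,i+2}\le e^{-2\tau}$, and
$$m_i^1\le\mathbb E_i\max\{X_{i+1,i+1},X_{i+1,i+2}\}\le e^{-2\tau}(1+C\varepsilon).$$

For $i_0$ large, $m_i^1-X_{i,i}$ is at least $c\tau$ in the first scenario and at most $-c\tau$ in the second. If $x_{i+1}\le1/4$, the policy loses at least $c\tau/4$ in the first scenario. Otherwise it loses this much in the second. Thus $\mathbb E\ell_i\ge c\varepsilon\sqrt i$, and (2) completes the proof. $\square$

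## 7. Conclusions

In the multidimensional Black model, under A1–A3, reoptimization reduces the worst-case loss of the ADP approach from at least order $\varepsilon N^{3/2}$ to $O(\varepsilon\log N)$. A deterministic model already achieves this bound, and its worst-case loss is of exactly this order. Once a model is calibrated to the current curve and reoptimized, improving it can add only $O(\varepsilon\log N)$ to the value of the policy. Nonsingularity matters as well: with arbitrary seasonality and costs, it lowers the worst-case regret exponent of RI from $1$ to $1/2$.

These results have limits. The constants are not optimized and are too large to certify the percentages reported for 24-stage instances. The bounds concern facilities that can cycle within a bounded number of stages, and they require bounded total variance. The proofs also use constant volatilities, under which spreads keep dispersing while news stays the same size. They do not cover models in which volatility is concentrated near maturity. Benchmarks with that feature may therefore be a more demanding test of storage heuristics, and their regret rates are a topic for further research.
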